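\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp last-iterate convergence rates for ADMM with any number of sweeps per multiplier update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) makes one sweep of alternating minimization before each multiplier update, whereas the method of multipliers minimizes exactly. We determine the worst-case last-iterate rates of the methods in between, which make $M$ sweeps. The key result is a residual monotonicity theorem that holds for every $M$. For general convex problems, the squared residuals after $N$ updates have worst-case order $1/N$, with upper and lower constants independent of $M$. If one block is $c$-strongly convex and $t$ is the step length, then $3t/c+1/2$ or more sweeps, stopped by any rule, give the exact rates $1/(4Nt)$ and $1/(Nt)$ of the method of multipliers. The first of these is asymptotically exact for all $t$ and $M$. In the same setting, linear convergence is equivalent to quadratic growth of the dual. For condition number $\kappa\ge M$ and the best step length, the worst-case number of sweeps per digit of accuracy has order $\sqrt{M\kappa}$. Thus a single sweep is optimal up to an absolute constant.
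\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min_{(x,z)\in\mathbb R^n\times\mathbb R^m} f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=b,
\end{equation}
where $f$ and $g$ are closed proper convex functions, $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$ and $b\in\mathbb R^l$. Its Lagrangian and dual objective are
\[
L(x,z,\lambda)=f(x)+g(z)+\ip{\lambda}{Ax+Bz-b},\qquad D(\lambda)=\inf_{x,z}L(x,z,\lambda).
\]
We assume that $L$ has a saddle point $(x^\star,z^\star,\lambda^\star)$, and we write $D^\star=D(\lambda^\star)$. We study Algorithm~\ref{alg}, whose subproblems are assumed to have minimizers for all inputs.

\begin{algorithm}[h]
\caption{ADMM with $M$ sweeps}\label{alg}
Choose $M\ge1$, a step length $t>0$ and starting points $\lambda^0,z^0$. For $k=1,2,\ldots$:
\begin{enumerate}
\item Set $z^{k,0}=z^{k-1}$. For $j=1,\ldots,M$ perform the sweep
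\begin{align*}
x^{k,j}&\in\argmin_x\ f(x)+\ip{\lambda^{k-1}}{Ax}+\tfrac t2\|Ax+Bz^{k,j-1}-b\|^2,\\
z^{k,j}&\in\argmin_z\ g(z)+\ip{\lambda^{k-1}}{Bz}+\tfrac t2\|Ax^{k,j}+Bz-b\|^2.
\end{align*}
\item Set $(x^k,z^k)=(x^{k,M},z^{k,M})$ and $\lambda^k=\lambda^{k-1}+t(Ax^k+Bz^k-b)$.
\end{enumerate}
\end{algorithm}

The case $M=1$ is ADMM \cite{GM76,GM75}, and the formal limit $M=\infty$ is the method of multipliers. Repeated sweeps go back to \cite{GM75}; see the historical account in \cite{EYu}. They form the inner loop of the split Bregman method \cite{GO}, and they are one of the standard variants of ADMM \cite[Section 3.4]{Boyd}. Experiments suggest that additional sweeps seldom repay their cost \cite{EYao,GO}. To compare the choices of $M$ in theory, one needs sharp rates for each of them.

The convergence analyses of the split Bregman method in \cite{COS,Setzer} take $M=1$. Analyses of inexact multiplier methods impose a summable or relative error criterion \cite{ES,EYu,Rock}, which a prescribed number of sweeps need not meet. Strongly convex quadratic programs are studied from this viewpoint in \cite{CG}. Sharp last-iterate rates are available at the two ends of the range. For $M=1$, the squared residuals are $O(1/N)$ on every convex problem \cite{HY}, and this order is tight \cite{AZ,DY16}. The method of multipliers is a proximal point method for the dual, and it has the exact rates \cite{Guler,THG}
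\begin{equation}\label{MM}
D^\star-D(\lambda^N)\le\frac{\|\lambda^0-\lambda^\star\|^2}{4Nt},\qquad \|Ax^N+Bz^N-b\|\le\frac{\|\lambda^0-\lambda^\star\|}{Nt}.
\end{equation}
Our starting point is the following result of Zamani, Abbaszadehpeivasti and de Klerk.

\begin{theorem}[\cite{ZAK}]\label{T.known}
Let $M=1$ and let $f$ be $c$-strongly convex relative to $\|\cdot\|_A$. If $t\le c$ and $N\ge4$, then both bounds in \eqref{MM} hold with $\|\lambda^0-\lambda^\star\|$ replaced by $(\|\lambda^0-\lambda^\star\|^2+t^2\|z^0-z^\star\|_B^2)^{1/2}$.
\end{theorem}

In the Douglas--Rachford formulation, Liu and Hu \cite{LH} recently extended the objective bound to $t\le(2\sqrt2-1)c$, and to $t\le 15c/7$ when $N\ge2$; see also \cite{DY17}. So, for short steps, the two ends of the range have the same worst case. This leads one to ask what happens between them, and for longer steps.

We are not aware of a last-iterate rate for Algorithm~\ref{alg} on general convex problems for any $1<M<\infty$. A short argument (Lemma~\ref{L.V}) shows that
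\begin{equation}\label{V}
V_k=\|\lambda^k-\lambda^\star\|^2+\tfrac{t^2}{M}\|z^k-z^\star\|_B^2
\end{equation}
is nonincreasing, but this gives a rate only for the best iterate. For $M=1$ one passes to the last iterate by firm nonexpansiveness of the Douglas--Rachford operator, and that argument does not cover $M\ge2$. We replace it by a new monotone quantity (Theorem~\ref{T.mono}) and obtain the following results.
\begin{itemize}
\item For convex $f,g$ and all $M,t$, the scaled squared residuals are at most $30V_0/(N-2)$. For every $M$ they can be as large as $V_0/(e(N+1))$ (Theorem~\ref{T.convex}, Example~\ref{E.lines}).
\item If $f$ is $c$-strongly convex relative to $\|\cdot\|_A$, then $3t/c+1/2$ sweeps recover the exact rates \eqref{MM}, with no error tolerance (Theorem~\ref{T.exact}). For all $M$ and $t$, the worst-case dual gap is $(1+o(1))V_0/(4Nt)$ (Theorem~\ref{T.all}).
\item In the same setting, linear convergence is equivalent to quadratic growth of the dual. We determine the rate up to absolute constants. With the best step length, $M$ sweeps cost a factor of order $\sqrt M$ more work than one sweep, for all $M$ up to the condition number (Theorems~\ref{T.lin} and~\ref{T.conv}, Corollary~\ref{C.sweeps}).
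\end{itemize}

\subsubsection*{Outline of the paper}
Section~\ref{S.pep} sets up the performance estimation problem and its valid inequalities. Section~\ref{S.rate} proves the monotonicity theorem and treats convex problems. Section~\ref{S.exact} gives the exact rates under strong convexity, and Section~\ref{S.lin} deals with linear convergence.

\subsubsection*{Terminology and notation}
Norms and inner products are Euclidean, and $\|x\|_A=\|Ax\|$. As in \cite{ZAK}, $f$ is \emph{$c$-strongly convex relative to $\|\cdot\|_A$} if $f-\frac c2\|\cdot\|_A^2$ is convex. In that case
\begin{equation}\label{interp}
f(x')\ge f(x)+\ip{\eta}{x'-x}+\tfrac c2\|x'-x\|_A^2\qquad\text{for all }x'\text{ and all }\eta\in\partial f(x).
\end{equation}
Throughout, $c\ge0$ is such a modulus for $f$, and $\sigma=c/t$. The case $c=0$ is plain convexity. The function $g$ is only assumed to be convex. We write $\Lambda^\star$ for the set of dual solutions. The letter $C$ denotes an absolute constant, whose value may change from line to line.

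\section{Performance estimation}\label{S.pep}

Given $M,N,t,c$, we seek the largest value of a performance measure at iteration $N$, over all instances of \eqref{P} and all starting points with $V_0\le1$. In the performance estimation approach \cite{DT,THG,ZAK}, an upper bound is a weighted sum of inequalities of type \eqref{interp}, and a lower bound is an instance. We give the sums explicitly for all $M$ and $N$, so no numerical computation is involved.

To a pair $(x,z)$ we attach the scaled variables
\[
u=tA(x-x^\star),\qquad v=-tB(z-z^\star),\qquad r=u-v=t(Ax+Bz-b).
\]
Fix an iteration $k$. Let $u_j,v_j,r_j$ belong to $(x^{k,j},z^{k,j})$, and let $v_0$ belong to $z^{k-1}$. For $1\le j\le M$ put
\[
d_j=v_j-v_{j-1},\qquad p_j=u_j-v_{j-1}=r_j+d_j,\qquad H_j=H(x^{k,j},z^{k,j}),
\]
where $H(x,z)=2tL(x,z,\lambda^{k-1})+\|r\|^2$ is the scaled augmented Lagrangian. We summarize iteration $k$ by
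\begin{gather*}
u^k=u_M,\qquad v^k=v_M,\qquad \rho^k=r_M=\lambda^k-\lambda^{k-1},\qquad \delta^k=d_M,\qquad Z^k=v_M-v_0,\\
\bar r^k=\frac1M\sum_{j=1}^Mr_j,\qquad \bar p^k=\frac1M\sum_{j=1}^Mp_j=\bar r^k+\frac{Z^k}M,\qquad \zeta_k=\frac{\|Z^k\|^2}{M},\\
h_k=\frac1M\sum_{j=1}^M(H_j-H_M),\qquad s_k=h_k+\frac1M\sum_{j=1}^M\|p_j-\rho^k\|^2 .
\end{gather*}
For $k\ge2$ we also write $\pi^k=\rho^k-\rho^{k-1}$ and $X^k=u^k-u^{k-1}=Z^k+\pi^k$.

Sweep $j$ has the optimality conditions
\begin{equation}\label{opt}
-A^T(\lambda^{k-1}+p_j)\in\partial f(x^{k,j}),\qquad -B^T(\lambda^{k-1}+r_j)\in\partial g(z^{k,j}).
\end{equation}
For $j=M$ they read $-A^T(\lambda^k+\delta^k)\in\partial f(x^k)$ and $-B^T\lambda^k\in\partial g(z^k)$. Hence $\rho^k/t$ is the primal residual and $A^T\delta^k$ is the dual residual. For any two sweeps, performed with multipliers $\lambda$ and $\lambda'$, conditions \eqref{interp} and \eqref{opt} give
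\begin{equation}\label{mon}
\ip{\lambda+p-\lambda'-p'}{u-u'}\le-\sigma\|u-u'\|^2,\qquad \ip{\lambda+r-\lambda'-r'}{v-v'}\ge0 .
\end{equation}
In particular,
\begin{equation}\label{rhoZ}
\ip{\rho^k}{Z^k}\ge0,\qquad k\ge2 .
\end{equation}

\begin{lemma}\label{L.sweep}
For $x\in\operatorname{dom}f$, $z\in\operatorname{dom}g$ and $1\le j\le M$,
\begin{gather}
H_j-H(x,z)+\|p_j-r\|^2\le\|v_{j-1}-v\|^2-\|v_j-v\|^2,\label{sweep}\\
2tL(x,z,\lambda^k)\ge2tL(x^k,z^k,\lambda^k)-2\ip{\delta^k}{u-u^k}+\sigma\|u-u^k\|^2.\label{last}
\end{gather}
\end{lemma}
\begin{proof}
Adding the subgradient inequalities for \eqref{opt} gives
\[
2t\big(f(x)+g(z)-f(x^{k,j})-g(z^{k,j})\big)\ge-2\ip{\lambda^{k-1}+r_j}{r-r_j}-2\ip{d_j}{u-u_j}+\sigma\|u-u_j\|^2 .
\]
For $j=M$ this is \eqref{last}. For any $j$ it implies
\[
H(x,z)-H_j\ge\|r-r_j\|^2-2\ip{d_j}{u-u_j}=\|p_j-r\|^2+\|v_j-v\|^2-\|v_{j-1}-v\|^2,
\]
where the identity follows from $u-u_j=(r-r_j)+(v-v_j)$.
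\end{proof}

To handle the dual objective, we set
\[
\varphi(\lambda)=2t\big(D^\star-D(\lambda)\big),\qquad \psi_k=2t\big(D^\star-L(x^k,z^k,\lambda^k)\big),
\]
and, when $c>0$, $\varepsilon_k=\|\delta^k\|^2/\sigma$.

\begin{lemma}\label{L.dual}
For $k\ge1$ and $w\in\mathbb R^l$,
\begin{gather}
\varphi(w)\ge\psi_k-2\ip{\rho^k}{w-\lambda^k},\label{D0}\\
\psi_k+\sigma\|u^k\|^2\le-2\ip{\rho^k}{\lambda^k-\lambda^\star}=\|\lambda^{k-1}-\lambda^\star\|^2-\|\lambda^k-\lambda^\star\|^2-\|\rho^k\|^2.\label{D1}
\end{gather}
For $k\ge2$,
\begin{equation}\label{D2}
\psi_k+2\|\rho^k\|^2\le\psi_{k-1}+2\ip{\delta^{k-1}}{X^k}-\sigma\|X^k\|^2.
\end{equation}
If $c>0$, then $0\le\varphi(\lambda^k)\le\psi_k+\varepsilon_k$.
\end{lemma}
\begin{proof}
We have $2t(D^\star-L(x^k,z^k,w))=\psi_k-2\ip{\rho^k}{w-\lambda^k}$. Now \eqref{D0} follows from $D(w)\le L(x^k,z^k,w)$, and \eqref{D1} follows from $L(x^k,z^k,\lambda^\star)\ge D^\star+\frac c2\|x^k-x^\star\|_A^2$. Inequality \eqref{D2} is \eqref{last} for iteration $k-1$, evaluated at $(x^k,z^k)$. For the last claim, bound the last two terms of \eqref{last} below by $-\varepsilon_k$ and take the infimum over $(x,z)$.
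\end{proof}

\section{Worst-case convergence rate}\label{S.rate}

In this section $c$ may be zero. We need two lemmas before the main theorem. The first concerns a single inner loop. Its proof shows that the mean displacement over the last $i$ sweeps is nondecreasing in norm as $i$ grows. Comparisons over final segments of a run are familiar from the analysis of subgradient methods \cite{SZ,ZG}.

\begin{lemma}\label{L.inner}
For every $k\ge1$,
\begin{enumerate}[i)]
\item $M\|\delta^k\|^2\le s_k\le\zeta_k$;
\item $h_k\ge\|\bar r^k-\rho^k\|^2+(M-1)\|\delta^k\|^2$, and hence $s_k\ge\|\bar r^k-\rho^k\|^2+\|\bar p^k-\rho^k\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $2\le j\le M$ let $e_j=u_j-u_{j-1}$. Inequality \eqref{sweep} at $(x^{k,j-1},z^{k,j-1})$ reads
\begin{equation}\label{descent}
H_{j-1}-H_j\ge\|e_j\|^2+\|d_j\|^2 .
\end{equation}

i) Let $a_i=\|v_M-v_{M-i}\|^2$ for $0\le i\le M$, and let
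\[
T_i=H_{M-i}-H_M+\|p_{M-i}-r_M\|^2,\qquad 0\le i\le M-1 .
\]
Then $Ms_k=\sum_iT_i$ and $T_0=a_1=\|\delta^k\|^2$. Inequality \eqref{sweep} at $(x^k,z^k)$ gives $T_i\le a_{i+1}-a_i$. Summing over $i$ proves $s_k\le\zeta_k$.

Now let $1\le i\le M-1$ and $y=u_M-u_{M-i}$. By \eqref{descent} and the Cauchy--Schwarz inequality, $H_{M-i}-H_M\ge(\|y\|^2+a_i)/i$. Moreover, $y+(p_{M-i}-r_M)=v_M-v_{M-i-1}$, so that $\|y\|^2/i+\|p_{M-i}-r_M\|^2\ge a_{i+1}/(i+1)$. Therefore
\[
\frac{a_i}{i}+\frac{a_{i+1}}{i+1}\le T_i\le a_{i+1}-a_i .
\]
Comparing the outer terms gives $a_i/i^2\le a_{i+1}/(i+1)^2$. Hence $a_i\ge i^2a_1$ for all $i$. The left inequality then gives $T_i\ge(2i+1)a_1$, and so $Ms_k\ge M^2a_1$.

ii) Apply \eqref{mon} to sweeps $j-1$ and $j$. Since $p_j-p_{j-1}=e_j-d_{j-1}$ and $r_j-r_{j-1}=e_j-d_j$, we get
\[
\|e_j\|\le\|d_{j-1}\|,\qquad \|r_j-r_{j-1}\|^2\le\|e_j\|^2-\|d_j\|^2 .
\]
Together with \eqref{descent}, these inequalities yield
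\begin{align*}
Mh_k&\ge\sum_{j=2}^M(j-1)\big(\|e_j\|^2+\|d_j\|^2\big)\\
&=\sum_{j=2}^M(j-1)^2\big(\|e_j\|^2-\|d_j\|^2\big)+\sum_{j=2}^M\big(j(j-1)\|d_j\|^2-(j-1)(j-2)\|e_j\|^2\big)\\
&\ge\sum_{j=2}^M(j-1)^2\|r_j-r_{j-1}\|^2+M(M-1)\|d_M\|^2 .
\end{align*}
As $\sum_{j=2}^M(j-1)(r_j-r_{j-1})=M(\rho^k-\bar r^k)$, the last sum is at least $M\|\bar r^k-\rho^k\|^2$. The bound on $s_k$ follows by convexity of the squared norm.
\end{proof}

The second lemma links consecutive iterations.

\begin{lemma}\label{L.link}
For $k\ge2$,
\begin{equation}\label{A0}
\|\rho^k\|^2+h_k+\zeta_k+\frac1M\sum_{j=1}^M\|p_j-\rho^{k-1}\|^2\le\|\rho^{k-1}\|^2+2\ip{\delta^{k-1}}{X^k}-\sigma\|X^k\|^2 ,
\end{equation}
or equivalently,
\begin{equation}\label{A1}
s_k+\zeta_k+2\ip{\pi^k}{\bar p^k}\le2\ip{\delta^{k-1}}{X^k}-\sigma\|X^k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Evaluate \eqref{sweep} at $(x^{k-1},z^{k-1})$, where $v=v_0$ and $r=\rho^{k-1}$, and average over $j$:
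\[
h_k+H_M-H(x^{k-1},z^{k-1})+\frac1M\sum_{j=1}^M\|p_j-\rho^{k-1}\|^2\le-\zeta_k .
\]
By the definitions, $H_M-H(x^{k-1},z^{k-1})=\psi_{k-1}-\psi_k-\|\rho^k\|^2-\|\rho^{k-1}\|^2$. So \eqref{D2} gives \eqref{A0}. To obtain \eqref{A1}, substitute
\[
\|p_j-\rho^{k-1}\|^2=\|p_j-\rho^k\|^2+2\ip{\pi^k}{p_j}+\|\rho^{k-1}\|^2-\|\rho^k\|^2.\qedhere
\]
\end{proof}

We can now state the monotonicity theorem. The monotone quantity pairs the final primal residual of an iteration with the \emph{mean} primal residual of its sweeps:
\[
W_k=2\ip{\rho^k}{\bar r^k}+s_k+\zeta_k .
\]
For $M=1$ it reduces to $2(\|\rho^k\|^2+\|\delta^k\|^2)$, whose monotonicity is due to He and Yuan \cite{HY}.

\begin{theorem}\label{T.mono}
Let $M\ge1$ and $t>0$. Then
\begin{equation}\label{Wlow}
W_k\ge\|\rho^k\|^2+\zeta_k\ge\|\rho^k\|^2+M\|\delta^k\|^2,\qquad k\ge1,
\end{equation}
and the sequence $\{W_k\}$ is nonincreasing. More precisely, with $\xi_k=\|X^k\|/\sqrt M$,
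\begin{equation}\label{Wdec}
W_{k-1}-W_k\ge(\xi_k-\sqrt{s_{k-1}})^2+M\sigma\xi_k^2,\qquad k\ge2 .
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{L.inner} ii) gives $2\ip{\rho^k}{\bar r^k}+s_k\ge\|\rho^k\|^2+\|\bar r^k\|^2$. Together with part i), this proves \eqref{Wlow}.

Since $X^k=Z^k+\pi^k$ and $\bar p^k=\bar r^k+Z^k/M$, we have
\[
\zeta_k+2\ip{\pi^k}{\bar p^k}=2\ip{\pi^k}{\bar r^k}+\xi_k^2-\tfrac1M\|\pi^k\|^2 .
\]
Lemma~\ref{L.inner} i) gives $\ip{\delta^{k-1}}{X^k}\le\xi_k\sqrt{s_{k-1}}$. Hence \eqref{A1} implies
\begin{equation}\label{A2}
s_k+2\ip{\pi^k}{\bar r^k}-\tfrac1M\|\pi^k\|^2\le s_{k-1}-(\xi_k-\sqrt{s_{k-1}})^2-M\sigma\xi_k^2 .
\end{equation}

Next we compare sweep $j$ of iteration $k$ with sweep $j$ of iteration $k-1$. A tilde denotes the value in iteration $k$ minus the value in iteration $k-1$. The two multipliers differ by $\rho^{k-1}$, so \eqref{mon} gives
\begin{align*}
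0&\ge2\ip{\rho^{k-1}+\tilde p_j}{\tilde u_j}-2\ip{\rho^{k-1}+\tilde r_j}{\tilde v_j}\\
&=2\ip{\rho^{k-1}+\tilde r_j}{\tilde r_j}+2\ip{\tilde d_j}{\tilde r_j+\tilde v_j}\\
&=2\ip{\rho^{k-1}}{\tilde r_j}+\|\tilde r_j\|^2+\|\tilde p_j\|^2+\|\tilde v_j\|^2-\|\tilde v_{j-1}\|^2 .
\end{align*}
Here $\tilde v_M=Z^k$, $\tilde v_0=Z^{k-1}$ and $\tilde r_M=\pi^k$. Average over $j$, and discard all terms $\|\tilde p_j\|^2$ and the terms $\|\tilde r_j\|^2$ with $j<M$. This gives
\begin{equation}\label{B}
\zeta_k+2\ip{\rho^{k-1}}{\bar r^k-\bar r^{k-1}}+\tfrac1M\|\pi^k\|^2\le\zeta_{k-1}.
\end{equation}
The sum of \eqref{A2} and \eqref{B} is \eqref{Wdec}.
\end{proof}

To obtain a rate, it remains to show that $\{W_k\}$ is summable. The next lemma averages over a monotone inner loop, as in the usual analysis of the proximal gradient method \cite{BT}. The relation between that method and the sweeps is explained in \cite{EYu}.

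\begin{lemma}\label{L.V}
Let $G_k=h_k+\frac1M\sum_j\|p_j\|^2$. Then $V_{k-1}-V_k\ge G_k\ge\|\bar p^k\|^2$ for $k\ge1$. Moreover,
\begin{align}
W_k&\le18\big(\|\rho^{k-1}\|^2+s_{k-1}\big),&&k\ge2,\label{W18}\\
W_k&\le3G_k+27G_{k-1},&&k\ge3.\label{WG}
\end{align}
\end{lemma}
\begin{proof}
Evaluate \eqref{sweep} at $(x^\star,z^\star)$ and average over $j$. Since $H_M-H(x^\star,z^\star)=-\psi_k-\|\rho^k\|^2$, we get
\[
G_k-\psi_k-\|\rho^k\|^2\le\tfrac1M\big(\|v_0\|^2-\|v_M\|^2\big).
\]
Adding \eqref{D1} gives $V_{k-1}-V_k\ge G_k$. The bound $G_k\ge\|\bar p^k\|^2$ follows from $h_k\ge0$ and convexity.

Let $k\ge2$. By \eqref{rhoZ} and \eqref{A1},
\[
W_k\le2\ip{\rho^k}{\bar p^k}+s_k+\zeta_k\le2\ip{\rho^{k-1}}{\bar p^k}+2\ip{\delta^{k-1}}{Z^k+\rho^k-\rho^{k-1}}.
\]
We have $\|\delta^{k-1}\|\le\sqrt{s_{k-1}/M}$, and $\sqrt{\zeta_k}+\|\rho^k\|\le\sqrt{2W_k}$ by \eqref{Wlow}. Therefore
\begin{equation}\label{star}
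W_k\le2\|\rho^{k-1}\|\|\bar p^k\|+2\sqrt{2s_{k-1}W_k}+2\|\rho^{k-1}\|\sqrt{s_{k-1}} .
\end{equation}
Lemma~\ref{L.inner} gives $\|\bar p^k\|\le\|\rho^k\|+\sqrt{s_k}\le\sqrt{2W_k}$. With $Y=\|\rho^{k-1}\|^2+s_{k-1}$, inequality \eqref{star} thus implies $W_k\le4\sqrt{YW_k}+Y$. Hence $W_k\le(2+\sqrt5)^2Y$, which proves \eqref{W18}.

For $k\ge2$, inequality \eqref{rhoZ} and Lemma~\ref{L.inner} ii) give
\begin{align*}
G_k&=s_k+\|\rho^k\|^2+2\ip{\rho^k}{\bar p^k-\rho^k}\ge s_k+\|\rho^k\|^2+\ip{\rho^k}{(\bar p^k-\rho^k)+(\bar r^k-\rho^k)}\\
&\ge s_k+\|\rho^k\|^2-\|\rho^k\|\sqrt{2s_k}\ \ge\ \tfrac12\max\{s_k,\|\rho^k\|^2\}.
\end{align*}
Use this bound for iteration $k-1\ge2$ in \eqref{star}, together with $2\sqrt{2s_{k-1}W_k}\le\frac12W_k+4s_{k-1}$. The result is $W_k\le4\sqrt{2G_{k-1}G_k}+24G_{k-1}$, which implies \eqref{WG}.
\end{proof}

\begin{theorem}\label{T.convex}
Let $f$ and $g$ be closed proper convex functions. For all $M\ge1$, $t>0$ and $N\ge3$,
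\begin{equation}\label{rate}
t^2\|Ax^N+Bz^N-b\|^2+Mt^2\|z^{N,M}-z^{N,M-1}\|_B^2\le W_N\le\frac{30V_0}{N-2},
\end{equation}
and
\[
t\,|f(x^N)+g(z^N)-D^\star|\le\big(\|\lambda^\star\|+\sqrt{V_0}\big)\sqrt{W_N}+\tfrac12W_N .
\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{Wlow}. By Theorem~\ref{T.mono} and Lemma~\ref{L.V},
\[
(N-2)W_N\le\sum_{k=3}^NW_k\le30\sum_{k=2}^NG_k\le30V_0 .
\]
The saddle point property and \eqref{last} at $(x^\star,z^\star)$ give
\[
0\le t\big(f(x^N)+g(z^N)-D^\star\big)+\ip{\lambda^\star}{\rho^N}\le-\ip{\lambda^N-\lambda^\star}{\rho^N}-\ip{\delta^N}{v^N}-\ip{\delta^N}{\rho^N}.
\]
By the Cauchy--Schwarz inequality and \eqref{Wlow}, the right side is at most $\sqrt{V_NW_N}+\frac12W_N$.
\end{proof}

Bound \eqref{rate} is sharp for every $M$, up to an absolute constant. We use the two-line instance that is standard for $M=1$ \cite{AZ,DY16}.

\begin{example}\label{E.lines}
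Let $A=I$, $B=-I$ and $b=0$ in $\mathbb R^2$. Given $\beta\in(0,\pi/2)$, define $\alpha\in(0,\pi/2)$ by $\cos^M\alpha=\cos\beta$. Let $f$ and $g$ be the indicator functions of the lines spanned by $(\cos\alpha,\sin\alpha)$ and $(1,0)$, respectively. The origin is a saddle point. Take $z^0=0$ and $\lambda^0=(0,1)$, so that $V_0=1$.

The iterates have the form $\lambda^k=(0,\eta_k)$, $v_j=(w_j,0)$ and $r_j=(0,w_j\tan\alpha)$. Each sweep multiplies $w_j\tan\alpha+\eta_{k-1}$ by $\cos^2\alpha$. Hence $\eta_1=\cos^2\beta$ and $\eta_k=(2\eta_{k-1}-\eta_{k-2})\cos^2\beta$ for $k\ge2$. It follows that
\[
\eta_k=\cos^k\beta\,\cos k\beta,\qquad \|\rho^k\|=\cos^{k-1}\beta\,\sin\beta\,|\sin k\beta|,\qquad\|\delta^k\|=|\eta_k|\tan\alpha .
\]
We have $M\tan^2\alpha\ge-M\log\cos^2\alpha=-\log\cos^2\beta\ge\sin^2\beta$. The choice $\sin^2\beta=1/(N+1)$ therefore gives
\[
\|\rho^N\|^2+M\|\delta^N\|^2\ge\sin^2\beta\,\cos^{2N}\beta\ge\frac{V_0}{e(N+1)} .
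\]
If instead $\beta$ is an odd multiple of $\pi/(2N)$ nearest to $N^{-1/2}$, then $N\|\rho^N\|^2\to1/e$. So the primal residual alone has this order.
\end{example}

The multipliers in this example do not depend on $M$. Consequently, no fixed number of sweeps attains the order $1/N$ that \eqref{MM} gives for the primal residual. In the next section we show that strong convexity of one block removes this obstruction.

\section{Exact rates under strong convexity}\label{S.exact}

From now on $c>0$. Lemmas~\ref{L.sweep}--\ref{L.link} do not use that different iterations have equally many sweeps. They remain valid if iteration $k$ makes $M_k$ sweeps and $M$ is read as $M_k$. This allows an arbitrary stopping rule in the next theorem.

\begin{theorem}\label{T.exact}
Let $t>0$, and suppose that iteration $k$ makes $M_k\ge3t/c+1/2$ sweeps for every $k$. Put $R^2=\|\lambda^0-\lambda^\star\|^2+\frac{t^2}{M_1}\|z^1-z^0\|_B^2$. Then, for all $N\ge1$,
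\begin{equation}\label{exact}
D^\star-D(\lambda^N)\le\frac{R^2}{4Nt},\qquad\|Ax^N+Bz^N-b\|\le\frac{R}{Nt}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{L.inner} and the hypothesis, $h_k+\zeta_k\ge(2M_k-1)\sigma\varepsilon_k\ge6\varepsilon_k$. Also, $2\ip{\delta^k}{X^{k+1}}-\sigma\|X^{k+1}\|^2\le\varepsilon_k$. For $k\ge1$, inequalities \eqref{D1}, \eqref{D2} and \eqref{A0} thus give
\begin{align*}
\|\lambda^{k+1}-\lambda^\star\|^2+\psi_{k+1}+\|\rho^{k+1}\|^2&\le\|\lambda^k-\lambda^\star\|^2,\\
\psi_{k+1}+2\|\rho^{k+1}\|^2&\le\psi_k+\varepsilon_k,\\
\|\rho^{k+1}\|^2+6\varepsilon_{k+1}&\le\|\rho^k\|^2+\varepsilon_k .
\end{align*}
Add them with weights $1$, $k$ and $k^2$. Since $6k^2\ge(k+1)(k+2)$, the sequence
\[
E_k=\|\lambda^k-\lambda^\star\|^2+k\psi_k+k^2\|\rho^k\|^2+k(k+1)\varepsilon_k
\]
is nonincreasing. Moreover, $2\varepsilon_1\le\frac13(2M_1-1)\|\delta^1\|^2\le\zeta_1$, so \eqref{D1} gives $E_1\le R^2$.

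As $\psi_N+\varepsilon_N\ge0$, we have $N^2\|\rho^N\|^2\le E_N$, which is the second bound. By \eqref{D1},
\[
\|\lambda^N-\lambda^\star\|^2+N^2\|\rho^N\|^2\ge-2N\ip{\rho^N}{\lambda^N-\lambda^\star}\ge N\psi_N .
\]
Hence $E_N\ge2N(\psi_N+\varepsilon_N)\ge2N\varphi(\lambda^N)$, which is the first bound.
\end{proof}

Both bounds are attained, on the worst-case instances of the proximal point method \cite{THG}.

\begin{example}\label{E.exact}
Let $A=1$, $B=-1$ and $b=0$. Let $f$ and $g$ be the indicator functions of $\{0\}$ and $[-a,a]$. Then $f$ is $c$-strongly convex for every $c$, $D(\lambda)=-a|\lambda|$, and the origin is a saddle point. Take $\lambda^0=1$ and $0<a\le1/(Nt)$. Whatever $z^0$ and the numbers of sweeps are,
\[
x^k=0,\qquad z^k=a,\qquad\lambda^k=1-kta,\qquad 1\le k\le N .
\]
With $z^0=a$ we have $R=1$. The first bound in \eqref{exact} is then an equality for $a=1/(2Nt)$, and the second for $a=1/(Nt)$. With $z^0=0$, the same values occur with $V_0=1$.
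\end{example}

For $M=1$, Theorem~\ref{T.exact} needs shorter steps than Theorem~\ref{T.known}. Its purpose is to cover every step length with a number of sweeps that does not depend on $N$ or on the accuracy.

We now return to a fixed $M$ and drop all restrictions on $t$. Put
\[
K=1+\frac{t}{Mc},\qquad F_k=\psi_k+3K(W_k+W_{k+1}).
\]
The next lemma shows that $F_k$ is a nonincreasing upper bound on the scaled dual gap.

\begin{lemma}\label{L.F}
For $k\ge1$ we have $\varepsilon_k\le K^2(W_k-W_{k+1})$ and $F_k\ge\varphi(\lambda^k)+2KW_k$. For $k\ge2$,
\begin{gather}
W_k\le9(F_{k-1}-F_k),\label{F1}\\
F_k\le\|\lambda^{k-1}-\lambda^\star\|^2-\|\lambda^k-\lambda^\star\|^2+54K(F_{k-1}-F_k).\label{F2}
\end{gather}
In addition, $F_3\le181KV_0$.
\end{lemma}
\begin{proof}
Write $\Delta_k=W_{k-1}-W_k$, and note that $K=1+1/(M\sigma)$. By \eqref{Wdec} and the Cauchy--Schwarz inequality,
\begin{equation}\label{sK}
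\xi_k^2\le K\Delta_k,\qquad s_{k-1}\le\big(|\sqrt{s_{k-1}}-\xi_k|+\xi_k\big)^2\le K\Delta_k .
\end{equation}
Lemma~\ref{L.inner} i) gives $\varepsilon_k\le s_k/(M\sigma)\le Ks_k$. Hence $\varepsilon_k\le K^2\Delta_{k+1}$. Since $s_k\le\zeta_k\le W_k$, we also have $\varepsilon_k\le KW_k$, and Lemma~\ref{L.dual} gives the lower bound on $F_k$.

By \eqref{W18} and \eqref{sK},
\[
W_k=W_{k+1}+\Delta_{k+1}\le18\|\rho^k\|^2+19K\Delta_{k+1}.
\]
Furthermore, $\ip{\delta^{k-1}}{X^k}\le\xi_k\sqrt{s_{k-1}}\le K\Delta_k$. Thus \eqref{D2} yields
\[
F_{k-1}-F_k\ge2\|\rho^k\|^2+K\Delta_k+3K\Delta_{k+1}\ge\tfrac19W_k .
\]
Finally, $F_k\le\psi_k+6KW_k$. Together with \eqref{D1} and \eqref{F1}, this gives \eqref{F2}. For $k=3$, use $\psi_3\le V_0$ and $W_3\le30V_0$ to get the last claim.
\end{proof}

\begin{theorem}\label{T.all}
There is an absolute constant $C$ such that, for all $M\ge1$, $t>0$ and $N\ge8$,
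\[
D^\star-D(\lambda^N)\le\Big(1+\frac{CK^4}{N^{2/3}}\Big)\frac{V_0}{4Nt},\qquad
\|Ax^N+Bz^N-b\|\le\frac{\sqrt{W_N}}t\le\frac{CK\sqrt{V_0}}{Nt}.
\]
In particular, the worst-case dual gap is $(1+o(1))V_0/(4Nt)$ for all $M$, $t$ and $c>0$.
\end{theorem}
\begin{proof}
The sequence $\{F_k\}$ is nonnegative and nonincreasing. For $i\ge4$, summing \eqref{F2} over $4\le k\le i$ gives $(i-3)F_i\le V_0+54KF_3\le CK^2V_0$. Summing \eqref{F1} gives $(N-i)W_N\le9F_i$. Take $i=\lceil N/2\rceil$ if $N\ge8$, and use Theorem~\ref{T.convex} otherwise. We obtain
\begin{equation}\label{W2}
W_N\le CK^2V_0/N^2,\qquad N\ge3 .
\end{equation}
This proves the residual bound. By Lemma~\ref{L.F} it also gives
\begin{equation}\label{tail}
\sum_{k>i}\varepsilon_k\le K^2W_{i+1}\le CK^4V_0/i^2,\qquad i\ge2 .
\end{equation}

For the dual gap we use the moving comparison point of \cite{LH,ZG}. Let $\Phi_0=\varphi$, and let $\Phi_i(\lambda)=\inf_w\{\varphi(w)+\|\lambda-w\|^2/(2i)\}$ for $i\ge1$. We claim that
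\begin{equation}\label{env}
\Phi_i(\lambda^k)\le\Phi_{i+1}(\lambda^{k-1})+\frac{\varepsilon_k}{2i+1},\qquad i\ge0 .
\end{equation}
Fix $w$ with $\varphi(w)<\infty$, and let $y=(w-\lambda^k)/(2i+1)$. Convexity of $\varphi$ and Lemma~\ref{L.dual} give
\[
\varphi(w-y)\le\varphi(w)+\frac{\varphi(\lambda^k)-\varphi(w)}{2i+1}\le\varphi(w)+2\ip{\rho^k}{y}+\frac{\varepsilon_k}{2i+1}.
\]
Since $w-y-\lambda^k=2iy$, we have $\Phi_i(\lambda^k)\le\varphi(w-y)+2i\|y\|^2$, also for $i=0$. Moreover,
\[
2\ip{\rho^k}{y}+2i\|y\|^2=2\ip{w-\lambda^{k-1}}{y}-(2i+2)\|y\|^2\le\frac{\|w-\lambda^{k-1}\|^2}{2i+2}.
\]
Taking the infimum over $w$ proves \eqref{env}.

Let $N_0=\lceil N^{1/3}\rceil$, so that $2\le N_0\le N/2$. Apply \eqref{env} with $i=N-k$ for $k=N,\ldots,N_0+1$, and bound $\Phi_{N-N_0}(\lambda^{N_0})$ by taking $w=\lambda^\star$. This gives
\[
\varphi(\lambda^N)\le\frac{V_0}{2(N-N_0)}+\sum_{k=N_0+1}^N\frac{\varepsilon_k}{2(N-k)+1}.
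\]
By \eqref{tail}, the terms with $k\le N/2$ contribute at most $CK^4V_0/(NN_0^2)$, and the others at most $CK^4V_0/N^2$. As $1/(N-N_0)\le(1+4N^{-2/3})/N$, the upper bound follows. The matching lower bound is Example~\ref{E.exact}.
\end{proof}

\section{Linear convergence}\label{S.lin}

For $M=1$ and two strongly convex blocks, \cite{ZAK} characterizes Q-linear convergence of the dual gap by the Polyak--\L ojasiewicz (P\L) inequality, with sufficiency proved under a bound on $t$. That paper also asks whether the P\L\ inequality and strong convexity of $f$ alone give linear convergence of the Lyapunov function. We answer this in the R-linear sense for all $M$ and $t$.

\begin{definition}
The dual has \emph{quadratic growth} with constant $\nu>0$ if
\begin{equation}\label{QG}
D^\star-D(\lambda)\ge\tfrac\nu2\dist(\lambda,\Lambda^\star)^2\qquad\text{for all }\lambda\in\mathbb R^l .
\end{equation}
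\end{definition}

For closed proper convex functions, such as $-D$, quadratic growth and the P\L\ inequality are equivalent up to an absolute factor in the constants \cite{Bolte}. Every element of $\Lambda^\star$ forms a saddle point with $(x^\star,z^\star)$, so it may serve as $\lambda^\star$ in the preceding results. The quantities $\psi_k$, $W_k$ and $F_k$ do not depend on this choice. We measure the error by
\[
\hat V_k=\dist(\lambda^k,\Lambda^\star)^2+\tfrac{t^2}M\|z^k-z^\star\|_B^2 .
\]

\begin{theorem}\label{T.lin}
Suppose that $c>0$ and that \eqref{QG} holds. Let $M\ge1$, $t>0$ and $\tau=\frac1{t\nu}+54K$. Then, for $N\ge3$,
\[
\hat V_N+W_N+t\big(D^\star-D(\lambda^N)\big)\le CK^3\Big(\frac{\tau}{\tau+1}\Big)^N\hat V_0 .
\]
\end{theorem}
\begin{proof}
Let $U_k=\dist(\lambda^k,\Lambda^\star)^2+54KF_k$. In \eqref{F2}, take $\lambda^\star$ to be the projection of $\lambda^{k-1}$ onto $\Lambda^\star$. This gives $F_k\le U_{k-1}-U_k$. By \eqref{QG} we have $F_k\ge\varphi(\lambda^k)\ge t\nu\dist(\lambda^k,\Lambda^\star)^2$, so $U_k\le\tau F_k$. Hence
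\[
U_k\le\frac\tau{\tau+1}U_{k-1},\qquad k\ge2 .
\]
Lemmas~\ref{L.V} and~\ref{L.F}, with $\lambda^\star$ the projection of $\lambda^0$, give $U_3\le CK^2\hat V_0$. As $\tau\ge54$, it follows that $U_N\le CK^2(\tau/(\tau+1))^N\hat V_0$.

Both $W_N$ and $\varphi(\lambda^N)$ are at most $U_N$. To bound $\hat V_N$, use \eqref{D1} with $\lambda^\star$ the projection of $\lambda^N$. Since $-\psi_N\le\varepsilon_N\le KW_N$,
\[
\sigma\|u^N\|^2\le KW_N+\|\rho^N\|^2+\dist(\lambda^N,\Lambda^\star)^2\le U_N .
\]
Finally, $v^N=u^N-\rho^N$ and $1/(M\sigma)\le K$, so
\[
\hat V_N\le\dist(\lambda^N,\Lambda^\star)^2+2W_N+2KU_N\le3KU_N .\qedhere
\]
\end{proof}

Quadratic growth is also necessary, even for R-linear convergence.

\begin{theorem}\label{T.conv}
Let $c>0$, and fix $M$ and $t$. Suppose that there are $C_0>0$ and $\gamma\in(0,1)$ such that $\hat V_N\le C_0\gamma^N\hat V_0$ for all $N\ge3$ and all starting points. Then \eqref{QG} holds for some $\nu>0$.
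\end{theorem}
\begin{proof}
Fix $\lambda^0$, and let $a=\dist(\lambda^0,\Lambda^\star)$. For two sweeps with this multiplier, \eqref{mon} gives
\[
\|v_1-v_1'\|\le\|u_1-u_1'\|\le\frac{\|v_0-v_0'\|}{1+\sigma}.
\]
So $v_0\mapsto v_1$ is a contraction of the range of $B$. Choose $z^0$ so that $v_0$ is its fixed point. Then $\zeta_1=0$, and Lemma~\ref{L.inner} gives $s_1=\varepsilon_1=0$ and $\bar r^1=\rho^1$. Consequently $\psi_1\ge0$ and $W_1=2\|\rho^1\|^2$. By Theorem~\ref{T.mono}, $\|\rho^k\|\le\sqrt2\|\rho^1\|$ for all $k$.

Inequality \eqref{D1} gives $\sigma\|u^1\|^2\le2\|\rho^1\|(a+\|\rho^1\|)$. Since $v_0=u^1-\rho^1$, we get $\hat V_0\le C_1(a+\|\rho^1\|)^2$, where $C_1$ depends only on $\sigma$. Choose $N\ge3$, independently of $\lambda^0$, with $C_0C_1\gamma^N\le1/4$. Then
\[
a\le\dist(\lambda^N,\Lambda^\star)+\sum_{k=1}^N\|\rho^k\|\le\tfrac12\big(a+\|\rho^1\|\big)+\sqrt2N\|\rho^1\|,
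\]
so $a\le(3N+1)\|\rho^1\|$. By \eqref{D0}, $\varphi(\lambda^0)\ge\psi_1+2\|\rho^1\|^2\ge2a^2/(3N+1)^2$.
\end{proof}

We can now compare different numbers of sweeps. For given $c,\nu>0$, let $\kappa=1/(c\nu)$. Let $q(M,t)$ be the supremum of $\limsup_N\hat V_N^{1/N}$ over all starting points and all instances with these two constants. In the worst case, $M/\log(1/q(M,t))$ sweeps are needed asymptotically to reduce the error by a factor $e$.

\begin{corollary}\label{C.sweeps}
Let $1\le M\le\kappa$. For every $t>0$,
\[
\frac12\max\Big\{\frac tc,\frac M{t\nu}\Big\}\le\frac{M}{\log(1/q(M,t))}\le110\max\Big\{\frac tc,\frac M{t\nu}\Big\}.
\]
The maximum is smallest at $t=\sqrt{Mc/\nu}$, where it equals $\sqrt{M\kappa}$.
\end{corollary}
\begin{proof}
Let $\theta=\max\{t/(Mc),1/(t\nu)\}$. Then $\theta\ge\sqrt{\kappa/M}\ge1$, so $\tau+1\le110\theta$. Theorem~\ref{T.lin} gives $q(M,t)\le e^{-1/(110\theta)}$.

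For the other direction, take $A=1$, $B=-1$ and $b=0$, and consider two instances.
\begin{enumerate}[i)]
\item Let $f(x)=cx^2/2$ and $g=0$. Then $D(\lambda)=-\infty$ for $\lambda\ne0$, so \eqref{QG} holds. Starting from $\lambda^0=0$, we get $\lambda^k=0$ and $z^k=(1+c/t)^{-Mk}z^0$.
\item Let $f$ be the indicator function of $\{0\}$ and $g(z)=z^2/(2\nu)$. Then $D(\lambda)=-\nu\lambda^2/2$ and $\lambda^k=(1+t\nu)^{-k}\lambda^0$.
\end{enumerate}
Hence $q(M,t)\ge\max\{e^{-2Mc/t},e^{-2t\nu}\}=e^{-2/\theta}$.
\end{proof}

For $M=1$ this is the order $\sqrt\kappa$ that is known when $f$ is smooth and strongly convex and $A$ has full row rank \cite{GB}. Additional sweeps reduce the number of multiplier updates by a factor of order $\sqrt M$, and they increase the total work by the same factor. This gives a worst-case explanation for the preference for one sweep reported in \cite{EYao,GO}.

\section*{Concluding remarks}

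We have obtained sharp last-iterate rates for the family of methods that joins ADMM to the method of multipliers. The results for arbitrary step lengths all rest on the monotonicity of $W_k$. The bounds in Theorem~\ref{T.exact} and the leading term for the dual gap in Theorem~\ref{T.all} are exact. Bound \eqref{rate} and Corollary~\ref{C.sweeps} are sharp only up to absolute constants, which we have not optimized, and we do not claim that the powers of $K$ are best possible. In particular, it remains open whether the asymptotic constant $1/e$ of Example~\ref{E.lines}, which is exact for $M=1$ \cite{AZ}, is also exact for $M\ge2$.

\end{document}
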